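# The cost of the jumps in kernel quantile estimates: a phase transition in bandwidth choice by backtesting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional quantile estimate obtained by inverting a kernel distribution function moves by jumps as its bandwidth varies, even for a smooth kernel. We ask whether these jumps matter when the bandwidth is chosen on a fine grid to minimise the check loss of $T$ forecasts, each based on $n$ earlier observations. We treat i.i.d. data with $d$ covariates, a smooth model and a class of compactly supported radial kernels. With $m\asymp n^{4/(d+4)}$ the local sample size, we allow $m\ll T\le n^2$ for a moving window and $m\ll T=O(n)$ for a fixed one.

If $T\ll m^2$, the selected bandwidth is asymptotically normal about the oracle bandwidth, and the cumulative regret is bounded in probability. If $T\gg m^2$, the limit is Chernoff's law and the regret has exact order $(T/m^2)^{1/3}$. A parabola through three values of the criterion then beats its exact minimiser. At the boundary the regret is still bounded, and for a fixed window we identify the limit through a renewal function. For $T\asymp n$ the critical dimension is four.

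**Keywords:** conditional quantile, kernel estimate, bandwidth choice, backtesting, cube root asymptotics, renewal function

## 1 Introduction

Let $(X_t,Y_t)$, $t\ge1$, be i.i.d. in $\mathbf R^d\times\mathbf R$, and fix $0<\theta<1$. Let $F_x$ be the distribution function of $Y_t$ given $X_t=x$, and $\mu(x)$ its $\theta$-quantile. From a window $\mathcal W$ of $n$ observations one forms

$$\widehat\mu_h(x)=\inf\{y:\widehat F_x(y)\ge\theta\},\qquad 
\widehat F_x(y)=\frac{\sum_{i\in\mathcal W}K((X_i-x)/h)\,1\{Y_i\le y\}}{\sum_{i\in\mathcal W}K((X_i-x)/h)},\tag{1.1}$$

with $\widehat\mu_h(x)=0$ if the denominator vanishes.

Franke, Mwita and Wang (2013) study (1.1) for mixing data, and recommend it for its simplicity over the double kernel method of Cai and Wang (2008). As there is no smoothing in $y$, $\widehat F_x$ has jumps of order $(nh^d)^{-1}$. They bound these jumps and find them negligible for the rate of convergence. Their simulations use a cross-validated bandwidth, and their forecasts are assessed in a moving window backtest. We ask whether the jumps remain negligible when out-of-sample forecasts are used to *choose* $h$.

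For $t=n+1,\dots,n+T$, let $\widehat\mu_{t,h}$ be (1.1) for a window $\mathcal W_t$ of $n$ earlier observations. Let $\rho(y)=y(\theta-1\{y<0\})$, and let $G$ be a compact set on which $X_t$ has density $g$. The backtest criterion and the corresponding conditional excess risk are

$$\mathcal C(h)=\sum_t1_G(X_t)\,\rho\big(Y_t-\widehat\mu_{t,h}(X_t)\big),\qquad
\mathcal L(h)=\sum_t\int_G\ell_x\big(\widehat\mu_{t,h}(x)-\mu(x)\big)g(x)\,dx .$$

Here $\ell_x(z)=\int_0^z(F_x(\mu(x)+v)-\theta)\,dv$ is the expected extra loss caused by an error $z$. Let $\widehat h$ minimise $\mathcal C$, and let the oracle bandwidth $h^*$ minimise $\mathcal L$. The cumulative regret is $\mathcal R(h)=\mathcal L(h)-\mathcal L(h^*)$.

The answer depends on how $T$ compares with $m^2$, where $m\asymp nh^d$. The following heuristic explains why. When $\log h$ changes by $\Delta$, the linearised estimate moves by about $\Delta m^{-1/2}$. The estimate itself can only hop between observed responses, which are about $1/m$ apart. For $\Delta\ll m^{-1/2}$ its mean square increment is therefore of order $\Delta m^{-3/2}$, linear in $\Delta$ as for Brownian motion. A smooth criterion would locate $\log h$ to within $\sqrt{m/T}$, so the jumps take over when $T\gg m^2$.

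The closest earlier results concern linear smoothers. Hall and Marron (1987) and Härdle, Hall and Marron (1988) obtained normal limits for the distance between cross-validated and oracle bandwidths, with $\chi^2$ limits for the regret. Selection by one-step forecast errors was studied by Hart (1994). For conditional quantiles, Li, Li and Li (2021) prove first-order optimality of a cross-validated bandwidth. We know of no limit law relative to the oracle for a bandwidth selected by check loss.

Section 2 states the main result and compares it with further work. Section 3 gives a better selector. All proofs are in the appendix.

## 2 Asymptotic behaviour of the selected bandwidth

We use the following assumptions. No moments of $Y_t$ are needed.

**(A1)** $K$ is a probability density with $K(u)=k(\|u\|)$ for $\|u\|\le1$ and $K(u)=0$ otherwise. Here $k\in C^2[0,1]$, $k(1)=0$, and $k'(r)\le-c\,r^p(1-r)^p$ for some $c,p>0$.

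This covers the Epanechnikov, bisquare and triweight kernels.

**(A2)** The data are i.i.d. Near the compact set $G$, $X_t$ has a positive $C^3$ density $g$. The function $F_x(y)$ is $C^3$ in $(x,y)$ near $\{(x,\mu(x)):x\in G\}$, and $f(x)=\partial_yF_x(\mu(x))>0$ on $G$. Moreover $B=\int_G\beta^2fg>0$, where

$$\beta(x)=-\frac{\int u_1^2K(u)\,du}{2g(x)f(x)}\sum_{i=1}^d\partial_{x_i}^2\big[(F_x(y)-\theta)g(x)\big]\Big|_{y=\mu(x)} .$$

Put $V=\theta(1-\theta)\|K\|_2^2\int_G1/f$. Define the first-order optimal bandwidth $h_0$, the local sample size $m$ and a curvature constant $a$ by

$$nh_0^{d+4}=\frac{dV}{4B},\qquad m=nh_0^d,\qquad a=\frac{d(d+4)V}{4}.$$

**(A3)** $T/m\to\infty$. Either the window moves, $\mathcal W_t=\{t-n,\dots,t-1\}$, and $T\le n^2$; or it is fixed, $\mathcal W_t=\{1,\dots,n\}$, and $T=O(n)$. Both $\widehat h$ and $h^*$ are arbitrary minimisers over the grid

$$\{e^{j/n^2}:j\in\mathbf Z\}\cap[c_1n^{-1/(d+4)},c_2n^{-1/(d+4)}],$$

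where $c_1>0$ and $c_2$ are constants such that $h_0$ is interior to the interval.

Let $\omega$ be the volume of the unit ball. Let $\Sigma_j$ be the sum of $j$ independent copies of $K(\mathbf u)$, with $\mathbf u$ uniform on that ball, and put

$$\Phi(v)=\frac2\omega\sum_{j\ge0}E(v-\Sigma_j)^+,\qquad v\ge0 .$$

Thus $\omega\Phi'/2$ is the renewal function of the kernel weights. These are positive and have mean $1/\omega$, so by Wald's identity

$$2v\le\Phi'(v)\le2v+2\|K\|_\infty,\qquad\text{while}\quad \Phi(v)\sim2v/\omega\quad(v\to0).\tag{2.1}$$

With $\dot K(u)=-dK(u)-u\cdot\nabla K(u)$, let

$$\zeta_x\sim N\Big(\sqrt{dV/B}\;\beta(x),\ \frac{\theta(1-\theta)\|\dot K\|_2^2}{g(x)f(x)^2}\Big).$$

For $0<\gamma<\infty$ define

$$v_\gamma(u)=\frac{\theta(1-\theta)}{\gamma^2}\int_G\frac{E\,\Phi\big(\gamma g(x)f(x)|u\zeta_x|\big)}{g(x)f(x)^2}\,dx .$$

At the endpoints define $v_\infty(u)=\sigma_\infty^2u^2$ and $v_0(u)=\sigma_0^2|u|$, where

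$$\sigma_\infty^2=\theta(1-\theta)\int_Gg(x)E\zeta_x^2\,dx,\qquad
\sigma_0^2=\frac{2\theta(1-\theta)}{\omega}\int_G\frac{E|\zeta_x|}{f(x)}\,dx .$$

Let $M_\gamma$ be the centred continuous Gaussian process with $M_\gamma(0)=0$ and $E(M_\gamma(u)-M_\gamma(u'))^2=v_\gamma(u-u')$. Put

$$U_\gamma=\arg\min_{u\in\mathbf R}\{au^2+M_\gamma(u)\}.$$

The proof shows that both are well defined. We have $U_\infty\sim N(0,\sigma_\infty^2/(4a^2))$. By Brownian scaling, $U_0$ has the law of $(\sigma_0/a)^{2/3}\mathbb C$. Here $\mathbb C$, the minimiser of $u^2$ plus a standard two-sided Brownian motion, has the law of Chernoff (1964).

**Theorem 2.1.** *Assume (A1)–(A3) and $\gamma_n=m/\sqrt T\to\gamma\in[0,\infty]$. Put*

$$(\epsilon,\nu)=\Big(\sqrt{m/T},\,1\Big)\ \text{ if }\gamma>0,\qquad
(\epsilon,\nu)=\Big((\sqrt m/T)^{1/3},\,(T/m^2)^{1/3}\Big)\ \text{ if }\gamma=0 .$$

*Then $\log(\widehat h/h^*)=O_p(\epsilon)$ and $\mathcal R(\widehat h)=O_p(\nu)$. If $\gamma=0$, or $\gamma=\infty$, or the window is fixed, then*

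$$\Big(\frac{\log(\widehat h/h^*)}{\epsilon},\ \frac{\mathcal R(\widehat h)}{\nu}\Big)\to^D\big(U_\gamma,\ aU_\gamma^2\big).\tag{2.2}$$

Since $\mathbb C\ne0$ a.s., passing to subsequences gives the following.

**Corollary 2.1.** *Under (A1)–(A3), $\mathcal R(\widehat h)$ is bounded in probability if and only if $T=O(n^{8/(d+4)})$.*

With one covariate and a moving window, the transition occurs at $T\asymp n^{8/5}$. If $T/n$ has a positive finite limit, the dimension decides:

| Dimension | Order of $\widehat h/h^*-1$ | Limit law | Order of $\mathcal R(\widehat h)$ |
|---|---|---|---|
| $d\le3$ | $n^{-d/(2d+8)}$ | normal | $1$ |
| $d=4$, fixed window | $n^{-1/4}$ | $U_\gamma$, $0<\gamma<\infty$ | $1$ |
| $d\ge5$ | $n^{-(d+2)/(3d+12)}$ | Chernoff | $n^{(d-4)/(3d+12)}$ |

Dimension four also appears in cross-validated mean regression (Racine and Li, 2004), for a different reason. There the bandwidth is compared with $h_0$, whose own relative error of order $h_0^2$ dominates for $d>4$. Comparison with the oracle removes that error.

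Parabolas perturbed by Brownian motion are familiar from Kim and Pollard (1990). Maillard (2021) found Brownian local behaviour of hold-out criteria for trigonometric density estimates, where each new Fourier coefficient brings new noise. In our problem both the loss and the kernel weights are Lipschitz, and the roughness is created by the inversion in (1.1).

That roughness lies inside the Bahadur remainder, which has order $m^{-3/4}$ up to logarithms; see Kiefer (1967) and, for conditional quantiles, Bhattacharya and Gangopadhyay (1990). Bounds on the remainder therefore cannot give (2.2) when $\gamma<\infty$. We use an asymptotically exact formula for the mean square increments of (1.1) instead (Lemma A.2).

We do not treat dependent observations or leave-one-out validation. For a moving window and $0<\gamma<\infty$, we prove only the upper bounds in Theorem 2.1.

## 3 Application: a better use of the same backtest

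When $\gamma=0$, exact minimisation follows the noise created by the jumps. Smoothing a rough criterion is a known remedy for cube root behaviour (Horowitz, 1992), and here a very simple version works.

Choose a multiple $\Delta_n$ of $n^{-2}$ with $\Delta_n\asymp\epsilon^{2/3}$. This requires only $n$, $T$ and $d$. Round $\log\widehat h$ to the nearest point of $\Delta_n\mathbf Z$. Pass a parabola in $\log h$ through the values of $\mathcal C$ at this point and its two neighbours in $\Delta_n\mathbf Z$. Let $\widetilde h$ be the grid point nearest to the vertex, or $\widehat h$ if there is no vertex.

**Theorem 3.1.** *Assume (A1)–(A3) and $T/m^2\to\infty$. Then $\log(\widetilde h/h^*)=o_p(\epsilon)$ and $\mathcal R(\widetilde h)/\mathcal R(\widehat h)\to^p0$.*

## A Appendix

### A.1 Conventions

Write $h=h_0e^s$, with $s$ in a compact interval $I$ having $0$ in its interior. Note that $h_0^d=m/n$ and $h_0\asymp m^{-1/4}$. Put

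$$\delta=m^{-1/2}\log n,\qquad\eta=\exp(-\sqrt{\log n}).$$

Then $\eta=n^{-o(1)}$, while $\eta\log^Cn\to0$ for every $C$. The letters $c,C$ denote positive constants. All bounds are for large $n$ and are uniform in the parameters.

A quantity is *negligible* if it is $O(n^{-j})$ for all $j$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $\xi\prec b$ or $\xi=O_\prec(b)$ if $|\xi|\le b\log^Cn$ w.o.p. Polynomially many such bounds hold simultaneously. Each moment of the variables below is bounded by a power of $n$. Exceptional events therefore contribute negligible amounts to expectations, and we omit these.

In Section A.2 the window is replaced by a Poisson process $\Pi$ whose intensity is $n$ times the law of $(X_1,Y_1)$. It has exactly $n$ points with probability at least $cn^{-1/2}$. So an event that holds w.o.p. for $\Pi$ also holds w.o.p. for a sample of size $n$. Poisson expectations are written $E_\Pi$.

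For $x\in G$, put $\lambda=mg(x)f(x)$, $K_s(u)=e^{-ds}K(e^{-s}u)$ and

$$S_s(z)=\sum_iK_s\Big(\frac{X_i-x}{h_0}\Big)\big(1\{Y_i\le\mu(x)+z\}-\theta\big),$$

$$Z_s=-\frac{S_s(0)}\lambda,\qquad q_s=-\delta+\int_{-\delta}^\delta1\{S_s(z)<0\}\,dz .$$

Unless all weights vanish, $q_s$ is the error $\widehat\mu_h(x)-\mu(x)$ clipped to $[-\delta,\delta]$. The variable $Z_s$ is its linearisation. Under both sampling schemes

$$ES_s(z)=m\int K(u)\big(F_{x+hu}(\mu(x)+z)-\theta\big)g(x+hu)\,du .\tag{A.1}$$

By Taylor expansion and the symmetry of $K$, the first three $s$-derivatives of (A.1) are $O(mh^2)$ for $|z|\le\delta$, and

$$EZ_s=h^2\beta(x)+O(h^3),\qquad\partial_sEZ_s=2h^2\beta(x)+O(h^3).\tag{A.2}$$

### A.2 Increments of the estimate

Fix $s,s'\in I$ and a number $\Delta$ with $|s-s'|\le\Delta\le C$. Put

$$A=\sqrt m\,\Delta,\qquad b=b(\Delta)=\frac{\sqrt{A+A^2}}m ,$$

and assume throughout this section that $A\ge h_0^{3d/4}$. Write $q,q',Z,Z'$ for the values at $s,s'$, and let

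$$D=S_{s'}-S_s,\qquad R=(q'-q)-(Z'-Z).$$

**Lemma A.1.** *W.o.p. $|Z_s|\le\delta/4$, and w.o.p. $q_s=\widehat\mu_h(x)-\mu(x)$ for all $x\in G$ simultaneously. Moreover*

$$q-Z\prec m^{-3/4},\qquad q'-q\prec\frac{1+A}m,\qquad R\prec\frac{1+\sqrt A}m .$$

**Proof.** The sum $S_s(z)$ has bounded terms, variance $O(m)$ and mean $\lambda z+O(\sqrt m)$. Bernstein's inequality gives $|Z_s|\le\delta/4$ and $\pm S_s(\pm\delta/4)>1$ w.o.p. Apply this on an $n^{-3}$-net of $G$. The Lipschitz property of $K$ and $\mu$ and monotonicity in $z$ then give $\pm S_s(\pm\delta/2)>0$ on all of $G$. This proves the first sentence.

By (A.1), $E_\Pi[S_s(z')-S_s(z)]=\lambda(z'-z)+O(\log^2n)$. Bernstein's inequality on a grid of mesh $1/m$ and monotonicity give, simultaneously for $|z|,|z'|\le\delta$,

$$S_s(z')-S_s(z)-\lambda(z'-z)\prec1+\sqrt{m|z'-z|}.\tag{A.3}$$

The terms of $D$ are $O(\Delta)$. Also $E_\Pi D(0)=O(A)$ and $E_\Pi[D(z)-D(0)]=O(m\delta h^2\Delta)$. Each cell of the $z$-grid contains $O_\prec(1)$ relevant responses, so in the same way

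$$D(0)\prec A,\qquad E_\Pi D(0)^4\le CA^4,\qquad\sup_{|z|\le\delta}|D(z)-D(0)|\prec m^{-1/4}A .\tag{A.4}$$

These responses have no ties a.s., so $S_s(q)$ and $S_{s'}(q')$ lie in $[0,C]$ w.o.p. Now (A.3) at $(0,q)$ gives the first bound. By (A.4),

$$S_s(q')-S_s(q)=\lambda(Z'-Z)+O_\prec(1+m^{-1/4}A).$$

Comparison with (A.3) gives $m|q'-q|\prec1+A+\sqrt{m|q'-q|}$, and hence the second bound. It then gives $\lambda R\prec1+\sqrt A+m^{-1/4}A$. Since $A\le C\sqrt m$, this is the third bound. $\square$

Put $\Phi_s(v)=e^{-2ds}\Phi(e^{ds}v)$, and let

$$\xi(x)=\ell_x(q')-\ell_x(q)-\tfrac12f(x)(Z'^2-Z^2)$$

be the nonlinear part of the increment of the loss. The next lemma is the main step.

**Lemma A.2.** *(i) We have*

$$E_\Pi(q'-q)^2=\lambda^{-2}E_\Pi\Phi_s(|D(0)|)+O(n^{-c}b^2).$$

*In particular $E_\Pi(q'-q)^2\le Cb^2$.*

*(ii) We have $\xi(x)\prec m^{-3/2}(1+\sqrt A)$ and $E_\Pi\xi(x)^2\prec b^2/m$. If $\|x-x'\|\ge\eta h_0$, then*

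$$|\mathrm{cov}_\Pi(\xi(x),\xi(x'))|\le n^{-c}b^2/m .$$

**Proof.** Since $\ell_x(q')-\ell_x(q)=\frac f2(q'^2-q^2)+O(\delta^2|q'-q|)$, Lemma A.1 gives

$$\xi=\tfrac f2(Z+Z')R+O_\prec(m^{-3/4})\,|q'-q| .\tag{A.5}$$

This yields the first bound in (ii). Once the formula in (i) is proved, (2.1) and (A.4) give $E_\Pi(q'-q)^2+E_\Pi R^2\le Cb^2$, and (A.5) yields the second bound in (ii). It remains to prove that formula and the covariance bound.

If $A>m^{1/8}$, then $R\prec m^{-1/16}b$. The formula follows from $\Phi_s(v)=v^2+O(v)$, and the covariance bound from (A.5) and the Cauchy–Schwarz inequality. From now on let $A\le m^{1/8}$.

*Step 1: extracting a smooth summand.* Let $e_1$ be the first unit vector, $h=h_0e^s$, and

$$\mathcal B=\{x+hrw:\ 1-2\eta^3\le r\le1-\eta^3,\ \|w\|=1,\ \|w-e_1\|\le\eta^3\}.$$

A point with $X_i\in\mathcal B$ and $Y_i>\mu(x)+\delta$ contributes $-\theta e^{-ds}k(r)$ to $S_s(z)$ for all $|z|\le\delta$. By (A1) and (A2), these contributions have intensity at least $cm\eta^{3(d-1)}$ on an interval of length $\iota\ge c\eta^{3p+3}$.

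By independent thinning, extract a subprocess $\Pi_1$ whose contributions have uniform intensity on this interval, with total mass $m^{3/4}$. It is independent of $\Pi^\circ=\Pi-\Pi_1$. Let $\Xi$ be the centred sum of its contributions. Then

$$S_s(z)=\Xi+S^\circ(z),\qquad |z|\le\delta,$$

where $S^\circ$ depends only on $\Pi^\circ$, and $\Xi\prec m^{3/8}$.

A sum of $j$ such uniform variables has a unimodal density bounded by $C/(\iota\sqrt j)$. Discard the negligible event $|\Pi_1|<m^{3/4}/2$. Then $\Xi$ has a density $\psi$ of total variation at most $m^{-3/8+o(1)}$. Let $\psi^+(v)$ and $\psi^-(v)$ be the supremum and infimum of $\psi$ within distance $m^{0.26}$ of $v$. The variation bound gives

$$\int\psi^\pm=1+O(m^{-0.1}).\tag{A.6}$$

*Step 2: reduction to a change of level.* Call a point of $\Pi^\circ$ *near* if $|Y_i-\mu(x)|\le\delta$. Let $\mathcal A$ be the $\sigma$-algebra generated by the other points of $\Pi^\circ$. Put

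$$\bar Z=E_\Pi[Z\mid\mathcal A],\qquad\alpha=-E_\Pi[D(0)\mid\mathcal A],\qquad\alpha_0=m^{-0.1}A .$$

The centred contributions of the near points to $S_s(0)$ and $D(0)$ are $O_\prec(m^{1/4})$ and $O_\prec(m^{1/4}\Delta)$. That of $\Pi_1$ to $D(0)$ is $O_\prec(m^{3/8}\Delta)$. With (A.3) and (A.4) we get $Z-\bar Z\prec m^{-5/8}$ and $\alpha\prec A$. We also get, w.o.p. for all $|z|\le\delta$,

$$|\bar Z|\le\delta/2,\qquad S^\circ(z)=\lambda(z-\bar Z)+O_\prec(m^{1/4}),\qquad|D(z)+\alpha|\le\alpha_0 .\tag{A.7}$$

The function

$$Q(v)=\int_{-\delta}^\delta\big(1\{S_s(z)<v\}-1\{S_s(z)<0\}\big)\,dz$$

is nondecreasing, and $Q(0)=0$. Since $S_{s'}(z)<0$ means $S_s(z)<-D(z)$, w.o.p.

$$Q(\alpha-\alpha_0)\le q'-q\le Q(\alpha+\alpha_0),\qquad|\alpha|+\alpha_0\le m^{1/4}.\tag{A.8}$$

*Step 3: two moments of $Q$.* Let $v$ be $\mathcal A$-measurable with $|v|\le m^{1/4}$, and work on the $\Pi^\circ$-event given by the first two relations in (A.7). Given $\Pi^\circ$, the probability that $S_s(z)$ lies between $0$ and $v$ is bounded above and below by $|v|\psi^\pm(\lambda(\bar Z-z))$.

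By (A.6) and $\Xi\prec m^{3/8}$, the integral of $\psi^\pm(\lambda(\bar Z-z))$ over $[-\delta,\delta]$ is $\lambda^{-1}(1+O(m^{-0.1}))$. The same holds over $[-\delta,3\delta/4]$. Hence

$$E_\Pi[Q(v)\mid\Pi^\circ]=\frac v\lambda\big(1+O(m^{-0.1})\big).\tag{A.9}$$

Next, $Q(v)^2$ is twice the area of the set of pairs $z<z'$ for which both $S_s(z)$ and $S_s(z')$ lie between $0$ and $v$. Given $\Pi^\circ$, this event has probability bounded above and below by

$$\big(|v|-J(z,z')\big)^+\,\psi^\pm\big(\lambda(\bar Z-z)\big),\qquad J(z,z')=S_s(z')-S_s(z).$$

The increment $J$ depends only on near points, so it is independent of $\mathcal A$.

In the coordinates $((X_i-x)/h,\,Y_i-\mu(x))$, the near points over the unit ball have intensity $\lambda e^{ds}(1+O(h))$. Thus $J(z,z+\tau)$ lies stochastically between two compound Poisson processes $J_\tau^\pm$, with rates $\lambda\omega e^{ds}(1\pm Ch)$ and jumps distributed as $e^{-ds}K(\mathbf u)$. Summing over their holding times gives

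$$\int_0^\infty E(|v|-J_\tau^\pm)^+d\tau=\frac{1+O(h)}{\lambda\omega e^{ds}}\sum_{j\ge0}E\big(|v|-e^{-ds}\Sigma_j\big)^+=\frac{1+O(h)}{2\lambda}\,\Phi_s(|v|).$$

By the Markov property, the fraction of this integral coming from $\tau>\delta/4$ is at most $P(J^\pm_{\delta/4}<m^{1/4})$, which is negligible. Now integrate over $z$, keeping only $z\le3\delta/4$ for the lower bound. We obtain, w.o.p. and up to a negligible term,

$$E_\Pi[Q(v)^2\mid\mathcal A]=\lambda^{-2}\Phi_s(|v|)\big(1+O(m^{-0.1})\big).\tag{A.10}$$

Apply (A.10) to the positive and negative parts in (A.8). By (2.1), changing the argument of $\Phi_s$ by $O(\alpha_0)$ costs $O_\prec(m^{-0.1}(A+A^2))$. Since $|D(0)+\alpha|\le\alpha_0$, this proves (i).

*Step 4: the covariance.* Relations (A.7)–(A.9) give $E_\Pi[R\mid\Pi^\circ]\prec m^{-0.1}b$. By (A.5),

$$\xi=f\bar ZR+O_\prec(m^{-5/8})\big(|R|+|q'-q|\big).$$

Therefore $\|E_\Pi[\xi(x)\mid\Pi^\circ]\|_2\prec m^{-0.6}b$.

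Interchanging $x$ and $x'$ if necessary, assume $(x-x')\cdot e_1\ge0$. Then $\|x+he_1-x'\|^2\ge h^2+\eta^2h_0^2$. The set $\mathcal B$ lies within $3\eta^3h$ of $x+he_1$, and $\Delta\le m^{-3/8}$. So $\mathcal B$ is disjoint from the ball of radius $he^\Delta$ about $x'$, and $\xi(x')$ is a function of $\Pi^\circ$. The covariance is thus at most

$$\|E_\Pi[\xi(x)\mid\Pi^\circ]\|_2\,\|\xi(x')\|_2\prec m^{-1.1}b^2$$

in absolute value. $\square$

**Lemma A.3.** *For a sample of size $n$,*

$$\int_G(q'-q)^2g=E_\Pi\int_G(q'-q)^2g+O(n^{-c}b^2)\quad\text{w.o.p.},\tag{A.11}$$

$$\int_G\xi g-E\int_G\xi g\prec b\sqrt{\eta/n}.\tag{A.12}$$

**Proof.** Work first with $\Pi$. Partition space into cubes of side $Ch_0$, and divide these periodically into $2^d$ classes. For large $C$, the integrals over the cubes of one class are independent. A bound $\prec$ that is uniform in $x$ passes to these integrals, because the expected integrated excess over the bound is negligible. We may therefore truncate and apply Bernstein's inequality in each class.

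For (A.11), the cube integrals are nonnegative and $O_\prec(h_0^d(1+A)^2/m^2)$. This is $O_\prec(h_0^{d/4}b^2)$ because $A\ge h_0^{3d/4}$. Their means sum to $O(b^2)$, so their variances sum to $O_\prec(h_0^{d/4}b^4)$. The deviation is $O_\prec(h_0^{d/8}b^2)$.

For (A.12), split the covariance integral at $\|x-x'\|=\eta h_0$. By Lemma A.2 the variances sum to

$$O_\prec\big(h_0^d(\eta^d+n^{-c})b^2/m\big)=O_\prec(\eta b^2/n).$$

Each cube integral is $O_\prec(h_0^dm^{-3/2}(1+\sqrt A))=O_\prec(b\sqrt{\eta/n})$. This proves (A.12) for $\Pi$, with the Poisson centring.

Both bounds transfer to a sample of size $n$. Taking expectations in the second shows that the two centrings differ by $O_\prec(b\sqrt{\eta/n})$. $\square$

### A.3 The conditional risk

From now on every window has exactly $n$ points. For one window put

$$L(s)=\int_G\ell_x(q_s)\,g,\qquad L^0(s)=\frac12\int_GfgZ_s^2,\qquad\bar L(s)=EL(s).$$

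Dots denote derivatives in $s$.

**Lemma A.4.** *$L^0$ is continuously differentiable, and*

$$\mathrm{var}\,\dot L^0(s)\le\frac C{nm},\qquad\mathrm{var}\big(\dot L^0(s')-\dot L^0(s)\big)\le\frac{C(s'-s)^2}{nm}.$$

**Proof.** Let $\phi_s(x,O_i)$ be the contribution of $O_i=(X_i,Y_i)$ to $S_s(0)$. Then

$$L^0(s)=m^{-2}\sum_{i,j}\kappa_s(O_i,O_j),\qquad\kappa_s(o,o')=\int_G\frac{\phi_s(x,o)\phi_s(x,o')}{2g(x)f(x)}\,dx .$$

By (A1), $\phi_s$ and $\dot\phi_s$ are bounded. As elements of $L^1(dx)$ they are Lipschitz in $s$ with constant $Ch_0^d$. By (A.1), $E\phi_s(x,O_1)$ and its first two derivatives are $O(h_0^{d+2})$.

Let $\kappa$ be either $\dot\kappa_s$ or $(\dot\kappa_{s'}-\dot\kappa_s)/(s'-s)$. Then $|\kappa|\le Ch_0^d$ and $|E\kappa(o,O_1)|\le Ch_0^{2d+2}$. Also, $\kappa$ vanishes unless the two covariates are within $Ch_0$ of each other and of $G$. The Hoeffding decomposition gives

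$$\mathrm{var}\sum_{i,j}\kappa(O_i,O_j)\le C\big(nh_0^{2d}+n^2h_0^{3d}+n^3h_0^{4d+4}\big)\le Cm^3/n .\qquad\square$$

The scale $\epsilon$ can be a high power of $1/m$, so a first-order approximation of $\bar L$ is not enough. We need its curvature.

**Lemma A.5.** *We have $m\bar L'''=O(\log^5n)$, and $m\bar L\to r$ in $C^2(I)$, where $r(s)=\frac V8(de^{4s}+4e^{-ds})$.*

**Proof.** By Lemma A.1, $\ell_x(q_s)=\frac f2Z_s^2+O_\prec(m^{-5/4})$. Moreover

$$\mathrm{var}\,Z_s=\frac{\theta(1-\theta)\|K\|_2^2\,e^{-ds}}{mgf^2}\,(1+O(h)).$$

With (A.2) this gives $\|m\bar L-r\|_\infty=O(n^{-c})$. For $\varphi\in C^3(I)$ and small $\tau>0$,

$$\|\varphi'\|_\infty+\|\varphi''\|_\infty\le C\big(\tau^{-2}\|\varphi\|_\infty+\tau\|\varphi'''\|_\infty\big).$$

So the second assertion follows from the first. Since

$$E\ell_x(q_s)=\int_{-\delta}^\delta\big(F_x(\mu(x)+z)-\theta\big)\big(P(S_s(z)<0)-1\{z<0\}\big)\,dz,$$

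it suffices to show that $\partial_s^3P(S_s(z)<0)=O(\log^3n)$.

The characteristic function of $e^{ds}S_s(z)$ is $(1+\Psi/n)^n$. Here $\Psi=\chi-\Lambda$, $\Lambda=\chi(0)\asymp m$ and, with $F=F_{x+hu}(\mu(x)+z)$,

$$\chi(\tau)=me^{ds}\int_{\|u\|<1}\big(Fe^{i\tau(1-\theta)K(u)}+(1-F)e^{-i\tau\theta K(u)}\big)g(x+hu)\,du .$$

By (A1), $K(\mathbf u)$ has a density in $L^{p'}$ for some $1<p'\le2$, because $\int_0^1|k'|^{1-p'}<\infty$ when $p(p'-1)<1$. In particular $P(S_s(z)=0)=(1-\Lambda/n)^n$. The inversion formula reads

$$P(S_s(z)<0)=\frac12-\frac12\Big(1-\frac\Lambda n\Big)^n-\frac1\pi\int_0^\infty\mathrm{Im}\Big(1+\frac\Psi n\Big)^n\frac{d\tau}\tau .$$

The second term has negligible derivatives.

Since $K(\mathbf u)$ has a density, $\mathrm{Re}\,\Psi\le-cm\min(\tau^2,1)$. The Cauchy–Schwarz inequality gives $|\Psi|^2\le-2\Lambda\,\mathrm{Re}\,\Psi$. As $\Lambda=o(n)$, it follows that

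$$|1+\Psi/n|\le1-c\,(m/n)\min(\tau^2,1).\tag{A.13}$$

For $\tau\le1$, separate the term $i\tau e^{ds}ES_s(z)$ from $\Psi$ and use (A.1). This gives $|\partial_s^j\Psi|\le Cw$ for $j\le3$, where $w=m\delta\tau+m\tau^2$. This range contributes at most

$$C\int_0^1(w+w^3)e^{-cm\tau^2}\,\frac{d\tau}\tau=O(\log^3n).$$

For $\tau>1$, subtract the real number $(1-\Lambda/n)^n$ and use

$$\Big(1+\frac\Psi n\Big)^n-\Big(1-\frac\Lambda n\Big)^n=\chi\int_0^1\Big(1+\frac{v\chi-\Lambda}n\Big)^{n-1}dv .$$

By (A.13) and convexity, the base has modulus at most $1-cm/n$. The $s$-derivatives of order at most three are thus bounded by $Cm^3e^{-cm}\sum_{j\le3}|\partial_s^j\chi|$.

Each $\partial_s^j\chi$ is the Fourier transform of a function with $L^{p'}$ norm $O(m)$. The Hausdorff–Young and Hölder inequalities give $\int_1^\infty|\partial_s^j\chi|\,d\tau/\tau=O(m)$, with tails that are small uniformly in $s$. This justifies differentiation under the integral, and shows that the range $\tau>1$ is negligible. $\square$

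### A.4 Proof of the theorems

**Proof of Theorem 2.1.** By Lemma A.1 we may use the clipped errors for all windows and all grid bandwidths. We regard $\mathcal C$ and $\mathcal L$ as functions of $s$.

The function $r$ has $r''>0$, $r'(0)=0$ and $r''(0)=2a$. Let $s_n$ be a grid point nearest to the minimiser of $\bar L$. By Lemma A.5, $s_n\to0$ and $m\bar L'(s_n)=O(n^{-2})$. Write $s=s_n+\epsilon u$.

The product $\sqrt m\,\epsilon$ equals $\gamma_n$ if $\gamma>0$, and $\gamma_n^{2/3}$ if $\gamma=0$. In both cases $\epsilon\to0$ and

$$\nu=T\epsilon^2/m,\qquad T\,b(w\epsilon)^2\le C\nu^2(w+w^2)\quad(w>0).\tag{A.14}$$

We use Section A.2 with $\Delta=\max(|s-s'|,\eta\epsilon)$. This is allowed, since $T\le n^2$ gives $A\ge\eta h_0^{2d/3}\ge h_0^{3d/4}$.

*Step 1: the risk.* If a centred function of each window has $L^2$ norm at most $y$, then the sum over $t$ has norm at most $C\sqrt{nT}\,y$. For $T=O(n)$ this is the triangle inequality. For moving windows with $T>n$, split the sum into $n$ residue classes, each with independent terms. By Hoeffding's inequality the same rule holds for bounds $\prec$.

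Let $N(s)$ be the centred sum of the $L^0(s)$ over all windows. Lemma A.4 gives

$$\|\dot N(s)\|_2\le C\sqrt{T/m},\qquad\|\dot N(s)-\dot N(s_n)\|_2\le C\sqrt{T/m}\,|s-s_n| .$$

Thus $\Gamma_n=\epsilon\dot N(s_n)/\nu=O_p(\nu^{-1/2})$. Furthermore

$$\sup_s\frac{|N(s)-N(s_n)-\nu\Gamma_nu|}{\nu(1+u^2)}\le\frac mT\int_I\frac{|\dot N(v)-\dot N(s_n)|}{\epsilon^2+(v-s_n)^2}\,dv .$$

The right side has expectation $O(\epsilon\log(1/\epsilon))\to0$.

The increments of $L-L^0$ are the integrals $\int_G\xi g$. By (A.12) and (A.14), their centred sum over the windows is $O_\prec(\sqrt\eta\,\nu(1+|u|))$. With Lemma A.5 we obtain, uniformly over the grid,

$$\frac{\mathcal L(s)-\mathcal L(s_n)}\nu=a_n(u)u^2+\Gamma_nu+o_p(1)(1+u^2).\tag{A.15}$$

Here $a_n(u)\ge c$ is deterministic, and $a_n\to a$ uniformly on compact sets.

*Step 2: the validation noise.* Put

$$M_n(u)=\nu^{-1}\big[\mathcal C(s)-\mathcal C(s_n)-\mathcal L(s)+\mathcal L(s_n)\big].$$

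This is a sum of martingale differences bounded by $C\delta$. Replace the $t$-th difference by zero if (A.11) fails in $\mathcal W_t$ for some pair of grid points. This keeps the martingale property, and w.o.p. changes nothing.

The loss difference $\rho(Y-\mu-q')-\rho(Y-\mu-q)$ is bounded by $|q'-q|$. Unless $|Y-\mu|\le\delta$, it equals $(q'-q)(1\{Y\le\mu\}-\theta)$. Its mean given $X=x$ is $O(\delta|q'-q|)$. So each retained term of $M_n(u')-M_n(u)$ has conditional variance

$$\nu^{-2}\big(\theta(1-\theta)+O(\delta)\big)\int_G(q'-q)^2g .\tag{A.16}$$

Let $u,u'$ converge to distinct finite limits, so that eventually $\Delta=|s-s'|$. Under $\Pi$, the variable $D(0)/A$ has variance tending to $\theta(1-\theta)g\|\dot K\|_2^2$, and its higher cumulants tend to zero. Its mean is given by (A.2). Hence $|D(0)|/A\to^Dgf|\zeta_x|$, with bounded fourth moments. By (2.1),

$$|\Phi(Ay)-\Phi(Ay')|\le C(A+A^2)(1+y+y')|y-y'| .$$

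Lemma A.2, (A.11), (A.14) and dominated convergence now show that the sum of the variances (A.16) is

$$\frac{\theta(1-\theta)}{\nu^2\gamma_n^2}\int_G\frac{E\,\Phi(gfA|\zeta_x|)}{gf^2}\,dx+o_p(1),\qquad A=\sqrt m\,\epsilon\,|u-u'| .$$

By (2.1) this converges to $v_\gamma(u-u')$ in each of the three cases. Conditional covariances converge by polarisation, and the differences tend to zero uniformly. The martingale central limit theorem (Hall and Heyde, 1980, Chapter 3) gives the finite-dimensional distributions of $M_\gamma$ in the limit.

For tightness, put $w=\max(|u-u'|,\eta)$. By Lemma A.2(i), (A.11) and (A.14), the sum of the conditional variances is always at most $C(w+w^2)$. The martingale Bernstein inequality of Freedman (1975) gives

$$P\big(|M_n(u')-M_n(u)|>y\big)\le2\exp\Big(-\frac{cy^2}{w+w^2+\delta y}\Big).\tag{A.17}$$

Let $\widetilde M_n$ interpolate $M_n$ linearly on a subgrid through $0$ with mesh between $\eta$ and $2\eta$, and extend it by constants. By (A.17) with $y=\eta^{1/4}$ and a union bound, $\max|M_n-\widetilde M_n|\to^p0$ on the grid. Also by (A.17),

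$$E|\widetilde M_n(u')-\widetilde M_n(u)|^4\le C\big(|u-u'|+|u-u'|^2\big)^2$$

for all real $u,u'$. Kolmogorov's criterion yields $\widetilde M_n\to^DM_\gamma$ locally uniformly, with a continuous limit. It also yields $E\sup_{[j,j+1]}|\widetilde M_n|^4\le C(1+|j|)^4$. Summing over $j$, we get

$$P\Big(\sup_{|u|\ge H}|\widetilde M_n(u)|/u^2>y\Big)\le Cy^{-4}H^{-3},\qquad H\ge2 .\tag{A.18}$$

The same bound holds for $M_\gamma$, so $au^2+M_\gamma(u)$ attains its minimum. A continuous Gaussian process on $\mathbf R$ whose increments all have positive variance a.s. has at most one minimiser (Kim and Pollard, 1990, Lemma 2.6). Thus $U_\gamma$ is well defined.

*Step 3: the minimisers.* Let $\widehat u_n$ and $u_n^*$ correspond to $\widehat h$ and $h^*$. By (A.15) and (A.18), both are $O_p(1)$. Then (A.15) gives

$$u_n^*=-\frac{\Gamma_n}{2a}+o_p(1),\qquad\frac{\mathcal R(\widehat h)}\nu=a(\widehat u_n-u_n^*)^2+o_p(1).\tag{A.19}$$

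This proves the first assertion of the theorem.

Take a subsequence along which $(\Gamma_n,\widetilde M_n)\to^D(\Gamma,M_\gamma)$, and put $u^*=-\Gamma/(2a)$. At $u^*+v$, the limit of the rescaled criterion equals, up to a term free of $v$,

$$av^2+M_\gamma(u^*+v)-M_\gamma(u^*).$$

The shifted process $M_\gamma(u^*+\cdot)-M_\gamma(u^*)$ has the law of $M_\gamma$ in each of the stated cases:

- If $\gamma=0$, then $\nu\to\infty$, so $u^*=0$.
- If $\gamma=\infty$, then $M_\gamma$ is linear.
- If the window is fixed, Step 2 applies conditionally on any sequence of training samples satisfying (A.11). As $\Gamma_n$ is a function of the training sample, $\Gamma$ is independent of $M_\gamma$, which has stationary increments.

The limiting minimiser is therefore a.s. unique. Locally uniform convergence and tightness of $\widehat u_n$ give $\widehat u_n-u_n^*\to^DU_\gamma$. With (A.19) this is (2.2). $\square$

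**Proof of Theorem 3.1.** We have $\epsilon\widehat u_n=o_p(\Delta_n)$. So, with probability tending to one, the three nodes are among at most five deterministic grid points within $2\Delta_n$ of $s_n$. At each of these points, the bounds on $\dot N$ in Step 1, (A.12) and (A.16) give

$$\mathcal C(s)-\mathcal C(s_n)=T\big(\bar L(s)-\bar L(s_n)\big)+O_p\big(\sqrt T\,b(\Delta_n)\big).$$

Let $P$ be the parabola interpolating $(m/T)\,\mathcal C$ at the nodes. Since $\nu\to\infty$ and $\epsilon=o(\Delta_n)$,

$$\frac{m\,b(\Delta_n)}{\Delta_n\sqrt T}=\Big(\frac{\epsilon^2}\nu+\frac{\epsilon^3}{\Delta_n}\Big)^{1/2}=o(\epsilon).$$

Lemma A.5 and $\epsilon\le m^{-1/2}$ now give

$$P'(s_n)=O(n^{-2}+\Delta_n^2\log^5n)+o_p(\epsilon)=o_p(\epsilon),\qquad P''=2a+o_p(1).$$

The vertex is therefore $s_n+o_p(\epsilon)$. Since $u_n^*\to^p0$, we get $\log(\widetilde h/h^*)=o_p(\epsilon)$, and (A.15) gives $\mathcal R(\widetilde h)=o_p(\nu)$. Finally, $\mathcal R(\widehat h)/\nu\to^DaU_0^2$, which is positive a.s. $\square$
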